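# Towards Simpler Proofs of Generalization Bounds for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning (ACL) trains robust representations from unlabeled data. Wen, Li, Gong and Chen bounded its generalization gap by a worst-case Rademacher complexity, obtaining logarithmic dependence on the number of negative samples. The established route to such bounds passes through the fat-shattering dimension and a combinatorial theorem on covering numbers. We give a proof that needs neither. Two random averages and a separating hyperplane cover a set of small Rademacher complexity by few sets of half its radius, and a one-line recursion completes the argument. The proof applies to arbitrary bounded hypothesis classes and recovers the published constants. The same recursion gives the optimistic bound for self-bounding losses.

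## 1 Introduction

Contrastive learning compares each input with one similar sample and $k$ negative samples [Arora *et al.*, 2019]. In ACL an adversary also perturbs the input. Since $k$ is often large, it matters how the generalization gap depends on it.

Zou and Liu (2023) obtained bounds that grow linearly in $k$. The main theorem of Wen *et al.* (2024, Theorem 2) makes the dependence logarithmic. Its difficulty is that a Rademacher complexity controls *averages* of scores, while the adversarial loss can react to a change in any *single* score. The usual remedy is to bound the fat-shattering dimension by the Rademacher complexity, quantize the class, and count shattered configurations [Alon *et al.*, 1997]. This produces $\ell_\infty$-covers, which are transferred to the loss class and chained.

We pass from averages to single scores by convex duality. Our contributions are as follows.

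- We prove a halving lemma directly from the definition of Rademacher complexity. Its two short steps replace the shattering dimension, the quantization and the counting theorem.
- We deduce the main theorem of Wen *et al.* with its constants. The only outside tools are symmetrization, bounded differences, Khintchine's inequality and separation of convex sets. No covering, contraction or chaining theorem is quoted.
- We obtain the optimistic bound from the same lemma and recursion.

| Reference | Route to $\ell_\infty$-covers | Use of the covers |
|---|---|---|
| Srebro *et al.* (2010) and Lei *et al.* (2023), followed by Wen *et al.* (2024) | Fat-shattering and a counting theorem | Chaining over nets |
| Foster and Rakhlin (2019) | Fat-shattering and the Rudelson–Vershynin theorem | Entropy integral |
| Section 4.1 | Two random averages and a hyperplane | One recursion |

Table 1: Routes from worst-case Rademacher complexity to generalization bounds.

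## 2 Related Work

**Adversarial Contrastive Learning.** Lei *et al.* (2023) proved the non-adversarial form of the theorem, with smaller constants. Wen *et al.* (2024) combine that approach with the finite cover of the perturbation ball used by Mustafa *et al.* (2022), and we keep this discretization. We have not seen the supplement of Wen *et al.*, so our account of their method rests on their main text and its sources. Logarithmic dependence on $k$ for linear models and neural networks also appears in [Ghanooni *et al.*, 2024] and, for networks without an adversary, in [Hieu *et al.*, 2024].

**Covering Numbers and Contraction.** The route through fat-shattering is due to Srebro *et al.* (2010). We retain one of its ingredients, the repetition of sample points in Lemma 2. Foster and Rakhlin (2019) obtain an $\ell_\infty$ contraction inequality with a smaller power of the logarithm from a deep theorem of Rudelson and Vershynin (2006). Recent constructions through partial concept classes [Aiyer *et al.*, 2026; Alon *et al.*, 2026] reach the optimal covering radius and also start from shattering.

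**Sampling and Duality.** Approximating a convex combination by a random average is Maurey's method [Pisier, 1981]. Its combination with separation and iteration over scales comes from the duality theory of entropy numbers [Bourgain *et al.*, 1989; Artstein *et al.*, 2004], the closest antecedent of Lemma 1. Sampling on both sides of a minimax argument also underlies the compression scheme of Moran and Yehudayoff (2016). Our recursion is a form of the chaining of Dudley (1967). What we add is the observation that these ideas work directly with the worst-case Rademacher complexity and so remove the combinatorial part of the proof.

## 3 Adversarial Contrastive Learning

We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, and $\epsilon_1,\epsilon_2,\dots$ for independent uniform signs. A *ball* in $\mathbb R^N$ is a closed $\ell_\infty$-ball with any center. As usual, suprema are assumed measurable.

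The training set $S$ consists of $n$ independent copies of $\mathbf z=(\mathbf x,\mathbf x^+,\mathbf x_1^-,\dots,\mathbf x_k^-)$, whose entries lie in $\mathbb R^d$. Let $\mathcal F$ be a class of representations with $\|f(\cdot)\|_2\le\Lambda$. The score class $\mathcal G$ consists of the functions

$$g_f(\mathbf x,\mathbf x^+,\mathbf x^-)=f(\mathbf x)^T\big(f(\mathbf x^+)-f(\mathbf x^-)\big),\qquad f\in\mathcal F,$$

so $|g_f|\le2\Lambda^2$. Let $\ell:\mathbb R^k\to\mathbb R_+$ be a loss that is at most $B$ on all score vectors, and let $\mathcal B_r(\varepsilon)=\{\boldsymbol\theta:\|\boldsymbol\theta\|_r\le\varepsilon\}$. The adversarial loss is

$$\tilde h_f(\mathbf z)=\max_{\boldsymbol\theta\in\mathcal B_r(\varepsilon)}\ell\big(\{g_f(\mathbf x+\boldsymbol\theta,\mathbf x^+,\mathbf x_j^-)\}_{j=1}^k\big).\tag{1}$$

Write $P$ for the expectation over $\mathbf z$ and $P_n$ for the average over $S$. The adversarial population and empirical risks are $\widetilde{\mathcal E}(f)=P\tilde h_f$ and $\widetilde{\mathcal E}_n(f)=P_n\tilde h_f$.

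**Assumption 1.**

1. *The loss $\ell$ is $\xi$-Lipschitz for $\|\cdot\|_\infty$.*
2. *Every map $\boldsymbol\theta\mapsto g_f(\mathbf x+\boldsymbol\theta,\mathbf x^+,\mathbf x^-)$ is $\eta$-Lipschitz for $\|\cdot\|_r$.*

**Definition 1** (Worst-case Rademacher complexity). *For a nonempty bounded $T\subseteq\mathbb R^N$ and an integer $q\ge1$, let*

$$\mathfrak R_q(T)=\max_{j_1,\dots,j_q\in[N]}\ \mathbb E\sup_{t\in T}\frac1q\sum_{l=1}^q\epsilon_lt_{j_l}.$$

Fix a $\nu$-cover $\mathcal C\subseteq\mathcal B_r(\varepsilon)$ of $\mathcal B_r(\varepsilon)$ for $\|\cdot\|_r$, with $M$ elements. The adversarial sample set is the list of $N=nkM$ triples

$$\tilde S=\big((\mathbf x_i+\boldsymbol\theta,\mathbf x_i^+,\mathbf x_{ij}^-):i\in[n],\ \boldsymbol\theta\in\mathcal C,\ j\in[k]\big).$$

Let $\mathcal G|_{\tilde S}\subseteq\mathbb R^N$ be the set of value vectors of $\mathcal G$ on this list, and put $\mathfrak R_{\tilde S,nkM}(\mathcal G)=\mathfrak R_N(\mathcal G|_{\tilde S})$.

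Indices may repeat in Definition 1, as Lei *et al.* (2023) specify for this quantity. The convention matters: by the example in [Foster and Rakhlin, 2019, Proposition 1], Theorem 1 below would fail for the plain empirical complexity.

## 4 Theoretical Analysis for ACL

Section 4.1 treats Lipschitz losses and Section 4.2 treats self-bounding losses. Complete proofs are in the Supplementary Material below.

### 4.1 The Generalization Error Bound for ACL

The first lemma carries the main idea.

**Lemma 1** (Halving). *Let $U\subseteq\mathbb R^N$ be a nonempty subset of a ball of radius $\rho$, and suppose $\mathfrak R_q(U)\le\rho/8$. Then $U$ is covered by at most $\exp\big(32q\log^2(3N)\big)$ balls of radius $\rho/2$.*

**Remark 1.** *The centers are explicit. Maximize each signed sum of $q$ coordinates over the closure of $U$, and take all averages of $\lfloor32\log(3N)\rfloor$ of these maximizers.*

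The second lemma compares sample sizes.

**Lemma 2.** *For a nonempty bounded $T\subseteq\mathbb R^N$ and $1\le q\le N$,*

$$\sqrt{\lfloor N/q\rfloor/2}\;\,q\,\mathfrak R_q(T)\le N\,\mathfrak R_N(T).$$

Together they show that halving the radius has the same cost at every scale.

**Theorem 1.** *Let $T\subseteq\mathbb R^N$ be a nonempty subset of a ball of radius $\rho_0$. Let $n\le N$, and let $\phi_1,\dots,\phi_n:T\to\mathbb R$ be $\xi$-Lipschitz for $\|\cdot\|_\infty$. For every integer $J\ge0$,*

$$\mathbb E\sup_{t\in T}\frac1n\sum_{i=1}^n\epsilon_i\phi_i(t)\le\frac{\xi\rho_0}{2^J}+96\,\xi J\log(3N)\sqrt{\frac Nn}\,\mathfrak R_N(T).$$

The main theorem follows.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\mu>0$ and $\delta\in(0,1)$, and let $\mathcal C$ be a $\mu/(2\xi\eta)$-cover with $M_\mu$ elements. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all integers $J\ge0$,*

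$$\begin{aligned}\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le{}&3B\sqrt{\frac{\log(2/\delta)}{2n}}+\frac\mu2+\frac{4\xi\Lambda^2}{2^J}\\&+192\,\xi J\log(3nkM_\mu)\sqrt{kM_\mu}\,\mathfrak R_{\tilde S,nkM_\mu}(\mathcal G).\end{aligned}\tag{2}$$

*In particular, let $J_0=\max\{0,\lceil\log_2(\Lambda^2\sqrt n/12)\rceil\}$. If $\mu\le96\xi(2\Lambda^2+1)n^{-1/2}$, then on the same event*

$$\begin{aligned}\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le{}&3B\sqrt{\frac{\log(2/\delta)}{2n}}+96\,\xi(\Lambda^2+1)n^{-\frac12}\\&+192\,\xi\Big(1+J_0\log\big(4\Lambda^2n^{\frac32}kM_\mu\big)\Big)\sqrt{kM_\mu}\,\mathfrak R_{\tilde S,nkM_\mu}(\mathcal G).\end{aligned}\tag{3}$$

**Remark 2.** *Inequality (3) is Theorem 2 of Wen et al. (2024), with the number of scales $J_0$ understood to be nonnegative. Their second term is printed with $n^{1/2}$. In that form the bound holds trivially for every $\mu$, because the loss varies by at most $4\xi\Lambda^2$. We prove the stronger form with $n^{-1/2}$, which is the rate claimed in their Remark 2.*

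**Remark 3.** *Wen et al. leave $\mu$ unspecified in the theorem. The $n^{-1/2}$ form needs a fine cover, since for large $\mu$ one may take $\mathcal C=\{0\}$ and the complexity term then ignores the attack. Inequality (2) gives the cost of every $\mu$. The cover sizes in their applications correspond to $\mu$ of order $1/n$, while (3) allows $\mu$ up to order $n^{-1/2}$.*

### 4.2 The Optimistic Generalization Bound for ACL

We next use the self-bounding condition of Reeve and Kabán (2020). It follows from Assumption 2 of Wen *et al.* by taking the two functions there to be constant.

**Assumption 2.** *For all $\boldsymbol\tau,\boldsymbol\tau'\in\mathbb R^k$,*

$$|\ell(\boldsymbol\tau)-\ell(\boldsymbol\tau')|\le\lambda\max\{\ell(\boldsymbol\tau),\ell(\boldsymbol\tau')\}^{1/2}\|\boldsymbol\tau-\boldsymbol\tau'\|_\infty.$$

**Theorem 3.** *Suppose Assumptions 1(2) and 2 hold. Let $\delta\in(0,1)$, and let $\mathcal C$ be a $\nu$-cover with $M$ elements. With probability at least $1-\delta$, for all $f\in\mathcal F$,*

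$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le D^2+2D\,\widetilde{\mathcal E}_n^{1/2}(f),$$

*where, for an absolute constant $C$,*

$$D=\lambda\eta\nu+C\sqrt{\frac{B\log(4n/\delta)}n}+C\lambda\log(2n)\log(3nkM)\sqrt{kM}\,\mathfrak R_{\tilde S,nkM}(\mathcal G).$$

**Remark 4.** *Theorem 4 of Wen et al. also leaves the radius of the cover free. Theorem 3 gives their bound whenever $\lambda\eta\nu=\widetilde{\mathcal O}\big((\sqrt B+\lambda\Lambda^2)n^{-1/2}\big)$.*

## 5 Conclusions

The logarithmic generalization bound for ACL and its optimistic counterpart both follow from one elementary halving lemma. Theorem 1 uses nothing specific to contrastive scores, so it applies to other $\ell_\infty$-Lipschitz losses of many outputs. We do not know whether this method can reach the smaller logarithmic power of Foster and Rakhlin (2019).

## Supplementary Material

### A Proofs for Section 4.1

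We use three standard facts.

**(F1) Symmetrization** [Mohri *et al.*, 2018, Theorem 3.3]. Let $\mathcal H$ be a class of $[0,B]$-valued functions, and put $\mathfrak R_S(\mathcal H)=\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1n\sum_i\epsilon_ih(\mathbf z_i)$. With probability at least $1-\delta$,

$$\sup_{h\in\mathcal H}(Ph-P_nh)\le2\mathfrak R_S(\mathcal H)+3B\sqrt{\log(2/\delta)/(2n)}.$$

**(F2) Bounded differences** [Boucheron *et al.*, 2013, Sections 2.5 and 6.1]. Let $Y_1,\dots,Y_K$ be functions of $m$ independent variables, each changing by at most $c$ when one variable changes. Then

$$\mathbb E\max_s(Y_s-\mathbb EY_s)\le c\sqrt{(m\log K)/2}.$$

This is the usual consequence of $\mathbb Ee^{\alpha(Y_s-\mathbb EY_s)}\le e^{\alpha^2mc^2/8}$ and Jensen's inequality.

**(F3) Khintchine's inequality** [Szarek, 1976]. $\mathbb E|\epsilon_1+\dots+\epsilon_s|\ge\sqrt{s/2}$.

#### A.1 Proof of Lemma 1

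Taking the closure, we may assume that $U$ is compact. Let $Q=\{\pm e_1,\dots,\pm e_N\}$ be the signed coordinate vectors. For each average $b$ of $q$ elements of $Q$, with repetition allowed, choose $v_b\in U$ maximizing $\langle b,\cdot\rangle$. These points form a set $V$ with $|V|\le(2N)^q$. Fix $t\in U$.

*Step 1: $t$ is within $\rho/4$ of $\operatorname{conv}V$.* Otherwise a hyperplane strictly separates $\operatorname{conv}V$ from the ball of radius $\rho/4$ around $t$. Thus some $a$ with $\|a\|_1=1$ satisfies $\langle a,t-v\rangle>\rho/4$ for all $v\in V$.

Since $a\in\operatorname{conv}Q$, we can draw i.i.d. $a_1,\dots,a_q\in Q$ with mean $a$. Let $b$ be their average. Using $\langle b,t-v_b\rangle\le0$ and then $\mathbb Eb=a$, we get

$$\frac\rho4<\mathbb E\langle a-b,\,t-v_b\rangle=\mathbb E\langle b-a,v_b\rangle\le\mathbb E\max_{u\in U}\langle b-a,u\rangle.$$

Let $a_l'$ be independent copies of the $a_l$. By Jensen's inequality and symmetry, the right side is at most

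$$\mathbb E\max_{u\in U}\frac1q\sum_l\epsilon_l\langle a_l-a_l',u\rangle\le2\,\mathbb E\max_{u\in U}\frac1q\sum_l\epsilon_l\langle a_l,u\rangle\le2\mathfrak R_q(U)\le\frac\rho4,$$

because each $\langle a_l,u\rangle$ is a coordinate of $u$ up to sign. This is a contradiction.

*Step 2: every $w\in\operatorname{conv}V$ is within $\rho/4$ of a short average.* Let $m=\lfloor32\log(3N)\rfloor$, so that $m\ge32\log(2N)$. Let $\bar v$ be the average of $m$ i.i.d. points of $V$ with mean $w$. Changing one point changes each of the $2N$ variables $\pm\bar v_j$ by at most $2\rho/m$. By (F2),

$$\mathbb E\|\bar v-w\|_\infty\le\rho\sqrt{2\log(2N)/m}\le\rho/4.$$

Hence $t$ is within $\rho/2$ of an average of $m$ points of $V$. There are at most $(2N)^{qm}\le\exp(32q\log^2(3N))$ such averages. ∎

#### A.2 Proof of Lemma 2

Take indices $j_1,\dots,j_q$ attaining $\mathfrak R_q(T)$. List each of them $s=\lfloor N/q\rfloor$ times, and pad the list arbitrarily to length $N$. Let $Z_l$ be the sum of the $s$ signs in the $l$-th block. Apply Jensen's inequality first to the padding signs and then to the $|Z_l|$:

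$$N\mathfrak R_N(T)\ge\mathbb E\sup_{t\in T}\sum_lZ_lt_{j_l}=\mathbb E\sup_{t\in T}\sum_l\epsilon_l|Z_l|t_{j_l}\ge\mathbb E|Z_1|\cdot q\,\mathfrak R_q(T).$$

The equality uses fresh signs $\epsilon_l$ and the symmetry of the independent $Z_l$. Now apply (F3). ∎

#### A.3 Proof of Theorem 1

Put $A=\sqrt N\,\mathfrak R_N(T)$ and $L=\log(3N)>1$. For nonempty $U\subseteq T$ let

$$Y_U=\sup_{t\in U}\frac1n\sum_i\epsilon_i\phi_i(t).$$

Let $\omega(\rho)$ be the supremum of $\mathbb EY_U$ over those $U$ that lie in a ball of radius $\rho$. Adding constants to the $\phi_i$ changes none of these expectations. When considering one such $U$, we may therefore assume

$$|\phi_i|\le\xi\rho\quad\text{on }U.\tag{4}$$

In particular, $0\le\omega(\rho)\le\xi\rho$. The theorem follows by applying $J$ times the recursion

$$\omega(\rho)\le\omega(\rho/2)+96\,\xi AL/\sqrt n.\tag{5}$$

If $\rho\le96A/\sqrt n$, then (5) follows from $\omega(\rho)\le\xi\rho$. Next, $\mathfrak R_1(T)$ is half the largest range of a coordinate on $T$. So $T$ lies in a ball of radius $\mathfrak R_1(T)$, which is at most $\sqrt2A$ by Lemma 2. If $\rho>3A$, we thus have $\omega(\rho)=\omega(\rho/2)$.

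In the remaining range $96A/\sqrt n<\rho\le3A$, choose an integer $q$ with

$$131(A/\rho)^2\le q\le144(A/\rho)^2.$$

One exists because the interval has length at least $13/9$. Then $q\le n/64\le N/64$, and Lemma 2 gives

$$\mathfrak R_q(T)^2\le\frac{2A^2}q\cdot\frac N{q\lfloor N/q\rfloor}\le\frac{2\rho^2}{131}\cdot\frac{64}{63}\le\frac{\rho^2}{64}.$$

Let $U\subseteq T$ be a nonempty subset of a ball of radius $\rho$. By Lemma 1, it is a union of nonempty sets $U_1,\dots,U_K$, each in a ball of radius $\rho/2$, with

$$\sqrt{2\log K}\le8L\sqrt q\le96AL/\rho.$$

By (4), flipping one sign changes each $Y_{U_s}$ by at most $2\xi\rho/n$. So (F2) gives

$$\mathbb EY_U=\mathbb E\max_sY_{U_s}\le\max_s\mathbb EY_{U_s}+\xi\rho\sqrt{\frac{2\log K}n}\le\omega(\rho/2)+\frac{96\,\xi AL}{\sqrt n}.$$

This proves (5). ∎

#### A.4 Proof of Theorem 2

Define $h_f$ as in (1), with the maximum restricted to $\mathcal C$, and let $\mathcal H=\{h_f:f\in\mathcal F\}$. Assumption 1 gives $h_f\le\tilde h_f\le h_f+\mu/2$. By (F1), with probability at least $1-\delta$, all $f$ satisfy

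$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le\frac\mu2+2\mathfrak R_S(\mathcal H)+3B\sqrt{\frac{\log(2/\delta)}{2n}}.$$

On $T=\mathcal G|_{\tilde S}$ define

$$\phi_i(t)=\max_{\boldsymbol\theta\in\mathcal C}\ell\big(\{t_{i,\boldsymbol\theta,j}\}_{j=1}^k\big).$$

Each $\phi_i$ is $\xi$-Lipschitz and equals $h_f(\mathbf z_i)$ at the value vector of $g_f$. Theorem 1, with $N=nkM_\mu$ and $\rho_0=2\Lambda^2$, therefore bounds $\mathfrak R_S(\mathcal H)$ and gives (2).

For (3), take $J=J_0$. Then

$$\frac\mu2+\frac{4\xi\Lambda^2}{2^{J_0}}\le\frac{48\xi(2\Lambda^2+1)+48\xi}{\sqrt n}=\frac{96\xi(\Lambda^2+1)}{\sqrt n}.$$

If $J_0=0$, the last term of (2) vanishes. Otherwise $\Lambda^2\sqrt n>12$, and so $3nkM_\mu\le4\Lambda^2n^{3/2}kM_\mu$. ∎

### B Proof for Section 4.2

Theorem 3 needs variance-sensitive versions of (F2) and (F1).

**(F4)** [Boucheron *et al.*, 2013, Theorem 6.10]. If $Y=\sup_{y\in W}\sum_i\epsilon_iy_i$ and $\|y\|_2\le\sigma$ on $W$, then $\Pr(Y>\mathbb EY+u)\le e^{-u^2/(8\sigma^2)}$ for $u>0$. By a union bound and integration, any $K$ such variables satisfy $\mathbb E\max_s(Y_s-\mathbb EY_s)\le C\sigma\sqrt{\log K}$.

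**(F5)** [Bartlett *et al.*, 2005, Theorem 2.1 with $\alpha=1/2$]. Let $\mathcal H$ be a class of $[0,B]$-valued functions with variances at most $v$, and let $\zeta>0$. With probability at least $1-4e^{-\zeta}$,

$$\sup_{h\in\mathcal H}|Ph-P_nh|\le6\mathfrak R_S(\mathcal H)+\sqrt{2v\zeta/n}+6B\zeta/n.$$

Keep the notation of A.3 and A.4. The absolute constant $C$ may change from line to line. Dividing Assumption 2 by $\sqrt{\ell(\boldsymbol\tau)}+\sqrt{\ell(\boldsymbol\tau')}$, when this is nonzero, shows that $\sqrt\ell$ is $\lambda$-Lipschitz, a condition also studied by Zhou *et al.* (2023). Hence each $\sqrt{\phi_i}$ is $\lambda$-Lipschitz, and

$$h_f^{1/2}\le\tilde h_f^{1/2}\le h_f^{1/2}+\lambda\eta\nu.\tag{6}$$

*Step 1: local complexity.* Let $\Phi=(\phi_1,\dots,\phi_n)$, and suppose $T_\gamma=\{t\in T:\sum_i\phi_i(t)\le n\gamma\}$ is nonempty. Factoring a difference of squares gives

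$$\|\Phi(t)-\Phi(t')\|_2\le2\lambda\sqrt{n\gamma}\,\|t-t'\|_\infty\qquad(t,t'\in T_\gamma).$$

Run A.3 over subsets $U$ of $T_\gamma$, with $\xi=4\lambda\sqrt\gamma$. Subtracting the value of $\Phi$ at one point of $U$ replaces (4) by $\|\Phi\|_2\le\xi\rho\sqrt n$ on $U$. Condition (4) was used twice. The bound $\omega(\rho)\le\xi\rho$ now follows from Cauchy–Schwarz, and the maximum over the $U_s$ is handled by (F4) with $\sigma=\xi\rho/\sqrt n$. So (5) holds with $C$ in place of $96$. Taking $\rho_0=\sqrt2A$ and $J=\lceil\log_2n\rceil$ gives

$$\mathfrak R_S(\{h\in\mathcal H:P_nh\le\gamma\})\le\kappa\sqrt\gamma,\qquad\kappa=C\lambda AL\log(2n)/\sqrt n.\tag{7}$$

This holds for every sample and every $\gamma$ for which the class is nonempty.

*Step 2: peeling.* Put $\zeta=\log(4n/\delta)$ and $\beta=\kappa+\sqrt{B\zeta/n}$. Consider the levels $\gamma=B2^{-s}$ with $0\le s\le\lceil\log_2n\rceil$, of which there are at most $n$. For each nonempty class $\mathcal H_\gamma=\{h\in\mathcal H:Ph\le\gamma\}$, let $\Delta_\gamma=\sup_{h\in\mathcal H_\gamma}|Ph-P_nh|$.

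Functions in $\mathcal H_\gamma$ have variance at most $B\gamma$ and empirical mean at most $\gamma+\Delta_\gamma$. By (F5) and (7), with probability at least $1-\delta$, all these levels satisfy

$$\Delta_\gamma\le6\kappa\sqrt{\gamma+\Delta_\gamma}+\sqrt{2B\gamma\zeta/n}+6B\zeta/n.$$

Since $6\kappa\sqrt{\Delta_\gamma}\le\Delta_\gamma/2+18\kappa^2$, we get $\Delta_\gamma\le C(\beta\sqrt\gamma+\beta^2)$.

For $h\in\mathcal H$, the least level $\gamma\ge Ph$ is at most $2Ph+B/n$, and $B/n\le\beta^2$. Therefore $Ph\le P_nh+C(\beta\sqrt{Ph}+\beta^2)$. Solving this quadratic inequality gives $\sqrt{Ph}\le\sqrt{P_nh}+C\beta$. By (6) and the triangle inequality in $L_2(P)$,

$$\widetilde{\mathcal E}^{1/2}(f)\le\widetilde{\mathcal E}_n^{1/2}(f)+\lambda\eta\nu+C\beta.$$

Since $A/\sqrt n=\sqrt{kM}\,\mathfrak R_{\tilde S,nkM}(\mathcal G)$, squaring proves Theorem 3. ∎

## References

[Aiyer *et al.*, 2026] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

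[Alon *et al.*, 1997] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[Alon *et al.*, 2026] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[Arora *et al.*, 2019] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In *ICML*, 2019.

[Artstein *et al.*, 2004] S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geometric and Functional Analysis*, 14, 2004.

[Bartlett *et al.*, 2005] P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

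[Bourgain *et al.*, 1989] J. Bourgain, A. Pajor, S. Szarek, and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In *Lecture Notes in Mathematics* 1376, pages 50–63, 1989.

[Dudley, 1967] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

[Foster and Rakhlin, 2019] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[Ghanooni *et al.*, 2024] N. Ghanooni *et al.* Generalization bounds with logarithmic negative-sample dependence for adversarial contrastive learning. *Transactions on Machine Learning Research*, 2024.

[Hieu *et al.*, 2024] N. M. Hieu, A. Ledent, Y. Lei, and C. Y. Ku. Generalization analysis for deep contrastive representation learning. arXiv:2412.12014, 2024.

[Lei *et al.*, 2023] Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. arXiv:2302.12383, 2023.

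[Mohri *et al.*, 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[Moran and Yehudayoff, 2016] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[Mustafa *et al.*, 2022] W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. In *ICML*, pages 16174–16196, 2022.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V, 1981.

[Reeve and Kabán, 2020] H. Reeve and A. Kabán. Optimistic bounds for multi-output learning. In *ICML*, pages 8030–8040, 2020.

[Rudelson and Vershynin, 2006] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164:603–648, 2006.

[Srebro *et al.*, 2010] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

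[Szarek, 1976] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

[Wen *et al.*, 2024] W. Wen, H. Li, T. Gong, and H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. In *IJCAI*, pages 5190–5198, 2024.

[Zhou *et al.*, 2023] L. Zhou, Z. Dai, F. Koehler, and N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.

[Zou and Liu, 2023] X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *Journal of Machine Learning Research*, 24(114):1–54, 2023.
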